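# Game-Independent Sample Bounds for Large Zero-Sum Games Explored by a Stationary Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the sampled saddle-point algorithm of Bopardikar, Borri, Hespanha, Prandini and Di Benedetto, each player of a large zero-sum matrix game solves a random submatrix. Their main theorem says that a minimizer with $m_1$ rows and about $m_1n_2/\delta$ columns is secure, with confidence $1-\delta$, against an opponent with $n_2$ columns. It requires independent, identically distributed columns. We instead let each player collect columns along her own stationary trajectory of a common Markov chain, of which only a bound $\tau$ on the relaxation time is known. Put $\nu=n_2+\tau-1$. Under lexicographic tie-breaking, $(1+\kappa)m_1\nu/\delta$ columns suffice, provided the trajectory exceeds a length that depends only on $m_1$, $\tau$ and $\kappa\in(0,1]$. Neither the size of the game nor the mixing time appears. A bound larger by a logarithmic factor holds for every tie-breaking rule. The leading constant is exact as $\delta\to0$. For fixed $m_1\ge9$ and small $\delta$, the worst-case number of columns that the algorithm needs has order $\min\{\nu/\delta+\tau\ln\tau,\ (\nu/\delta)\ln(1/\delta)\}$.

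## I. INTRODUCTION

A player whose game matrix is too large to write down can sample some rows and columns, solve the resulting subgame, and play its security policy. Bopardikar et al. [1] call this the sampled saddle-point (SSP) algorithm. Their Theorem III.1 concerns a minimizer who samples $m_1$ rows and faces an opponent sampling at most $\bar n_2$ columns. It prescribes
$$n_1=\Big\lceil\frac{m_1+1}{\delta}-1\Big\rceil\bar n_2\qquad\text{or}\qquad n_1=\Big\lceil\frac2\delta\Big(\ln\frac1\beta+m_1+1\Big)\Big\rceil\bar n_2 \tag{1}$$
columns, according to which of the two notions of security in Section II is wanted. These numbers do not depend on the game.

The theorem assumes independent columns. In a combinatorial action space, however, the available sampler is often a random walk that modifies the current action locally. One can imitate independence by discarding a mixing time's worth of steps between blocks of samples, but the cost then depends on the game again. For example, a walk on a bounded-degree expander with $N$ vertices has constant relaxation time and mixing time of order $\ln N$. We show that the relaxation time alone is enough, and we determine its cost.

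### Related Work

The journal version [2] of [1] allows the players to use different distributions, and [3] treats dynamic games. Both keep the samples independent. So do the scenario bounds behind them [4], [5] and the recent exact laws in [6].

The usual treatment of dependent data compares separated blocks with independent ones in total variation [7]. A spectral gap does not provide that comparison uniformly in $N$. Scenario bounds for dependent constraints without a mixing hypothesis are stated in [8]. We do not use them, and Theorem IV.1 shows that in our setting the bounds must grow with $\tau$.

Several of our tools are borrowed. Lemma III.3 uses the deletion arguments of [4], [9], [10], and its constant appears in [11]. Spectral estimates for hitting a fixed set go back to [12], and Lemma III.2 is in the spirit of the inequalities of Aldous and Brown [13] for reversible chains. Lemma III.4 uses the polynomial partitions of Guth and Katz [14], much as they are used in regularity lemmas for semialgebraic relations [15]. The bound for arbitrary tie-breaking rests on the halfspace containers of [16].

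### Contributions

First, we extend both bounds in (1) to stationary Markov sampling, reversible or not. Under lexicographic tie-breaking and beyond a game-independent minimum length, it is enough to replace $\bar n_2$ by $\bar n_2+\tau-1$. Thus $\tau$ is added to the opponent's sample size rather than multiplying it. The main step shows that the solution of a linear program behaves as if separated blocks of the trajectory were independent, even when they are far from independent in total variation.

Second, at the cost of a logarithmic factor, we certify all security policies of the subgame at once, with no minimum length.

Third, we prove lower bounds for the SSP algorithm. The first bound has the exact constant as $\delta\to0$. For fixed $m_1\ge9$ and small $\delta$, the better of the two bounds has the optimal order jointly in $n_2$, $\tau$ and $\delta$.

### Organization

Section II gives the algorithm and the sampling model. Section III proves the guarantees, Section IV proves the lower bounds, and Section V lists what remains open.

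## II. SAMPLED SADDLE-POINT ALGORITHM

Let $A$ be a real $M\times N$ matrix. Player $\mathrm P_1$ chooses rows and minimizes, and player $\mathrm P_2$ chooses columns and maximizes. Write $\mathcal S_k$ for the probability simplex in $\mathbb R^k$. The algorithm of [1] is as follows.

1. Player $\mathrm P_k$ draws $m_k$ rows and $n_k$ columns, recorded in selection matrices $\Gamma_k$ and $\Pi_k$ whose columns are unit coordinate vectors. She forms $A_k=\Gamma_k'A\Pi_k$.
2. $\mathrm P_1$ computes $\bar V(A_1)=\min_{y\in\mathcal S_{m_1}}\max_{z\in\mathcal S_{n_1}}y'A_1z$ and a minimizer $y_1^*$. $\mathrm P_2$ computes a maximin policy $z_2^*$ of $A_2$. Each resolves ties by a rule that is a function of her own samples.
3. The players use $y^*=\Gamma_1y_1^*$ and $z^*=\Pi_2z_2^*$.

The *algorithm is $0$-secure for $\mathrm P_1$ with confidence $1-\delta$* if
$$\mathrm P\big(y^{*\prime}Az^*\le\bar V(A_1)\big)\ge1-\delta .$$
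The *policy $y^*$ with value $\bar V(A_1)$ is $0$-secure with confidence $1-\delta$* if the same inequality holds conditionally on $y^*$ and $\bar V(A_1)$. We call the event $y^{*\prime}Az^*>\bar V(A_1)$ a *failure*.

**Assumption II.1 (Markov sampling)** The matrices $\Gamma_1,\Pi_1,\Gamma_2,\Pi_2$ are independent, and the laws of $\Gamma_1,\Gamma_2$ are arbitrary. The column indices of each player form a trajectory of a Markov chain with transition matrix $Q$, started from a stationary distribution $\mu$. For some $\tau\ge1$,
$$\|Qf\|_{L^2(\mu)}\le(1-1/\tau)\,\|f\|_{L^2(\mu)}\quad\text{whenever }\mathrm E_\mu f=0. \tag{2}$$

We call the smallest such $\tau$ the relaxation time. Independent columns are the case $\tau=1$.

**Remark II.1 (Non-unique security policies)** We say that $\mathrm P_1$ uses the *lexicographic rule* if $y_1^*$ is the lexicographically smallest minimizer. Although [1, Remark II.2] asserts (1) for every rule, some restriction is needed even for independent samples.

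To see this, take three rows, $m_1=3$, $n_2=1$ and $q=\lfloor1/(10\delta)\rfloor$. Let $(x,w)$ be $2q^2$ times the weights on the first two rows. A random column is zero with probability $1/2$. Otherwise it has payoff $1-(w-2\chi x+\chi^2)$, with $\chi$ uniform in $\{1,\dots,q\}$. Three independent uniform rows are distinct with probability $2/9$. If $n_1=O(1/\delta)$, then with probability tending to one as $\delta\to0$ the sample contains the zero column and misses some $\chi$. The point $(\chi,\chi^2)$ is then a security policy of value $0$, and it fails against column $\chi$. A rule that selects it fails with probability at least $(1-o(1))/(9q)>\delta$.

## III. A-PRIORI PROBABILISTIC GUARANTEES

**Theorem III.1 (A-priori bounds)** Suppose that Assumption II.1 holds. Let $\delta,\beta\in(0,1)$ and $\bar n_2\ge n_2$, and put
$$\nu=\bar n_2+\tau-1,\qquad\Lambda=\ln\frac1\beta+m_1+1,\qquad C_0=2\cdot10^5 .$$

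1) If $\mathrm P_1$ uses the lexicographic rule and, for some $\kappa\in(0,1]$,
$$n_1\ge(1+\kappa)\frac{m_1\nu}{\delta},\qquad n_1\ge\frac{C_0}{\kappa^2}\,m_1^6\,\tau\ln n_1, \tag{3}$$
then the SSP algorithm is $0$-secure for $\mathrm P_1$ with confidence $1-\delta$.

2) If $\mathrm P_1$ uses the lexicographic rule and
$$n_1\ge\frac{2\Lambda\nu}{\delta},\qquad n_1\ge C_0\,\Lambda\,m_1^5\,\tau\ln\frac{n_1}\beta, \tag{4}$$
then, with probability higher than $1-\beta$, the policy $y^*$ with value $\bar V(A_1)$ is $0$-secure with confidence $1-\delta$.

3) There is an absolute constant $C_1$ such that, if
$$n_1\ge\frac{C_1\nu}{\delta}\Big(m_1\ln\frac{2m_1}\delta+\ln\frac1\beta\Big), \tag{5}$$
then, with probability higher than $1-\beta$, every security policy of $A_1$, with value $\bar V(A_1)$, is $0$-secure with confidence $1-\delta$. Condition (5) without the term $\ln(1/\beta)$ makes the SSP algorithm $0$-secure for $\mathrm P_1$ with confidence $1-\delta$ under any tie-breaking rule.

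When $\tau=1$, the second inequalities in (3) and (4) can be dropped and $\kappa=0$ is allowed.

The case $\tau=1$ of statements 1 and 2 is classical and yields (1). For $\tau>1$, the second inequalities in (3) and (4) involve neither $\delta$ nor $\bar n_2$. They are therefore inactive when the confidence is high or the opponent samples many columns. The corresponding guarantees for $\mathrm P_2$, with rows drawn along a chain, follow by applying the theorem to $-A'$.

**Remark III.1 (Other starts and other opponents)** If the law of $\mathrm P_1$'s first column is at most $w\mu$, the probability of each bad event grows by a factor of at most $w$. If $\mathrm P_2$'s columns have marginal law $\mu$ but an arbitrary joint law, statements 1 and 2 hold with $\nu=\bar n_2\tau$. For this, run the proofs below with one opposing column and $\delta/\bar n_2$, and take a union bound.

### Notation and auxiliary results

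We may assume $\bar n_2=n_2$. Condition on $\Gamma_1$, and write $m=m_1$ and $n=n_1$. Let $X_1,\dots,X_n$ be $\mathrm P_1$'s column indices, and let $a_j\in\mathbb R^m$ be the $j$th column of $\Gamma_1'A$. Put
$$\Theta=\mathcal S_m\times[\min_{i,j}A_{ij},\infty).$$
After eliminating the last coordinate of $y$, this is a polyhedron in $\mathbb R^m$ given by $m+1$ inequalities.

Column $j$ *violates* $\theta=(y,v)\in\Theta$ if $y'a_j>v$. Let $h_k(\theta)$ be the probability that a stationary trajectory of $k$ columns contains one that violates $\theta$.

For $I\subset\{1,\dots,n\}$, let $\theta_I$ be the smallest point of $\Theta$, in the lexicographic order of $(v,y)$, that no $X_t$ with $t\in I$ violates. Under the lexicographic rule, $\theta^*:=\theta_{\{1,\dots,n\}}$ equals $(y_1^*,\bar V(A_1))$. A failure requires one of $\mathrm P_2$'s columns to violate $\theta^*$, so
$$\mathrm P(\text{failure}\mid X_1,\dots,X_n)\le h_{n_2}(\theta^*). \tag{6}$$

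There are finitely many sets of columns. Hence, for all small $\xi>0$, every $\theta_I$ is the unique minimizer of $\phi(\theta)=v+\sum_{i<m}\xi^iy(i)$ over its feasible set. An optimal basis of this linear program gives the following property.

**(B)** There is $B\subset I$ with $|B|\le m$ such that $\theta_{I'}=\theta_I$ whenever $B\subset I'\subset I$.

The first lemma is the source of the quantity $n_2+\tau-1$.

**Lemma III.2 (Comparison of horizons)** For $k,L\ge1$ and any $\theta$ with $h_L(\theta)<1$,
$$h_k(\theta)\le\frac{k+\tau-1}{L}\cdot\frac{h_L(\theta)}{1-h_L(\theta)} .$$

*Proof.* Let $\mathcal V$ be the set of columns that violate $\theta$, and put $h_0=0$. The increments
$$\Delta_j=h_{j+1}-h_j=\mathrm P(X_0\in\mathcal V;\ X_1,\dots,X_j\notin\mathcal V)$$
are nonincreasing. Thus $h_k\le(k/L)h_L$ for $k\ge L$, which settles that case.

Let $u_j(x)$ be the probability that $X_1,\dots,X_j$ meets $\mathcal V$ given $X_1=x$, and let $u_j^*(x)$ be the same probability given $X_j=x$. On $\mathcal V$ we have $u_j=1$, and off $\mathcal V$ we have $Qu_j=u_{j+1}\ge u_j$. By (2), with inner products in $L^2(\mu)$,
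$$\frac1\tau\operatorname{Var}u_j\le\langle u_j,u_j-Qu_j\rangle\le\langle1_{\mathcal V},1-Qu_j\rangle=\Delta_j .$$
The reversed chain also satisfies (2) and has the same $h_j$, so $\operatorname{Var}u_j^*\le\tau\Delta_j$. The probability that both halves of $X_1,\dots,X_{2j}$ meet $\mathcal V$ is therefore
$$2h_j-h_{2j}=\langle u_j^*,Qu_j\rangle\le h_j^2+(\tau-1)\Delta_j .$$
Since $h_{2j}\le h_j+j\Delta_j$, we obtain $h_j(1-h_j)\le(j+\tau-1)\Delta_j$.

For $1\le j<L$, the odds $o_j=h_j/(1-h_j)$ then satisfy
$$o_{j+1}-o_j\ge\frac{\Delta_j}{(1-h_j)^2}\ge\frac{o_j}{j+\tau-1}.$$
So $o_j/(j+\tau-1)$ is nondecreasing, which proves the case $k\le L$. ∎

**Lemma III.3 (Independent blocks)** Let a sample consist of $K>m$ independent stationary trajectories of length $L$, called blocks, and possibly further columns independent of them. Its lexicographic solution $\tilde\theta$ satisfies $h_L(\tilde\theta)<1$ almost surely, and for $\eta\in(0,1)$,
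$$\mathrm E\,\frac{h_L(\tilde\theta)}{1-h_L(\tilde\theta)}\le\frac m{K-m},\qquad\mathrm P\big(h_L(\tilde\theta)\ge\eta\big)\le e^{\,m-(1-1/e)\eta K}.$$

*Proof.* An observed block has positive probability and does not violate $\tilde\theta$, so $h_L(\tilde\theta)<1$.

Let $\theta^{(i)}$ be the solution without block $i$. By (B), $\theta^{(i)}=\tilde\theta$ for at least $K-m$ indices. This equality requires that block $i$ not violate $\theta^{(i)}$, an event of conditional probability $1-h_L(\theta^{(i)})$. Hence, with $0/0=0$,
$$(K-m)\,\mathrm E\frac1{1-h_L(\tilde\theta)}\le\sum_{i=1}^K\mathrm E\frac{1\{\theta^{(i)}=\tilde\theta\}}{1-h_L(\theta^{(i)})}\le K .$$
This is the first inequality.

Now delete each block independently with probability $1-1/e$. By (B), the solution is unchanged with conditional probability at least $e^{-m}$. If $k$ blocks are deleted and the remaining solution has $h_L\ge\eta$, the deleted blocks all satisfy it with probability at most $(1-\eta)^k$. Averaging over the deletions gives
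$$e^{-m}\,\mathrm P(h_L(\tilde\theta)\ge\eta)\le\big(1-(1-1/e)\eta\big)^K. \qquad∎$$

The next lemma takes the place of total-variation mixing. It uses two facts about real polynomials in $d$ variables.

**(F1)** [17] Given $k$ finite absolutely continuous measures and a linear space of polynomials of dimension greater than $k$, some nonzero $f$ in that space gives $\{f>0\}$ and $\{f<0\}$ equal mass under each measure.

**(F2)** If $f\ne0$ has degree at most $D$ and $D\ge2m$, then $\{f\ne0\}$ has at most $100(2D)^d$ connected components. The zero set of a nonzero polynomial of degree at most $m$ meets at most $300m(2D)^{d-1}$ of them. Both bounds follow from [18, Theorem 1.1], applied to one polynomial on a variety of dimension $d$ or at most $d-1$.

**Lemma III.4 (Decoupling)** Let $W\ge\max\{n+m+1,50\}$ and $g\ge40m^4\tau\ln W$. Let $I\subset\{1,\dots,n\}$ be a union of intervals, any two of which are separated by at least $g$ omitted times. Let $\tilde\theta_I$ be the solution when these intervals are filled with independent stationary trajectories. Suppose that membership of $\theta$ in $S\subset\Theta$ depends only on which of at most $W$ fixed columns violate $\theta$. Then
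$$\mathrm P(\theta_I\in S)\le\mathrm P(\tilde\theta_I\in S)+1/W .$$

*Proof.* Put $d=m^2$.

*Step 1: splitting according to the basis.* The program defining $\theta_I$ has at most $W$ constraints $\ell_i(\theta)\le0$, indexed by the times in $I$ and the inequalities of $\Theta$. Choose $\xi$ so that the gradient of $\phi$ lies in no span of $m-1$ possible constraint normals. This excludes finitely many values of $\xi$.

Relax the constraints to $\ell_i(\theta)\le b_i$, with deterministic, generic $b_i>0$. For every sequence of columns, no $m+1$ relaxed constraints are then active at one point. The multipliers of an optimal basis are positive, so the relaxed program has exactly one optimal basis. If the $b_i$ are small, this basis is also optimal for the original program, because there are only finitely many sequences and bases.

Let $E_B$ be the event that this basis has index set $B$ and that its unrelaxed vertex lies in $S$. These events, at most $W^m$ in number, partition $\{\theta_I\in S\}$.

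By Cramer's rule, $E_B$ is a conjunction of conditions on the signs of at most $3W$ determinants. The conditions express nonsingularity, the signs of the multipliers, membership in $S$, and feasibility for each constraint $i\notin B$. Each condition involves the sampled columns in $B$ and at most one other sampled column. Each determinant has degree at most $m$ in the entries of the columns in $B$.

*Step 2: one cut at a time.* We pass from the true law to the independent law in fewer than $W$ steps. At step $j$, the first $j-1$ intervals are already independent of everything else. Let $\mathsf L$ be the content of the first $j$ intervals and $\mathsf R$ that of the others. We replace their joint law $\mathrm P$ by the product $\mathrm P^\otimes$ of its marginals. The Markov property and (2) give
$$\mathrm P(F\cap F')\le\mathrm P^\otimes(F\cap F')+e^{-g/\tau}\le\mathrm P^\otimes(F\cap F')+W^{-40d^2} \tag{7}$$
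for all events $F$ determined by $\mathsf L$ and $F'$ determined by $\mathsf R$. Since $W^{m+1}W^{-3d}\le1/W$, it suffices to prove
$$\mathrm P(E_B)\le\mathrm P^\otimes(E_B)+W^{-3d}. \tag{8}$$

Let $U\in\mathbb R^d$ list the entries of the columns of $B$ that lie in $\mathsf L$, padded with zeros. Define $U'$ from $\mathsf R$ in the same way. Then
$$E_B=\{U\in G(\mathsf R)\}\cap\{U'\in G'(\mathsf L)\}.$$
Here $G'$ collects the feasibility conditions for the non-basic times in $\mathsf L$, and $G$ collects all other conditions. Each of these subsets of $\mathbb R^d$ is defined by the signs of at most $3W$ polynomials of degree at most $m$.

Only finitely many polynomials and values of $U,U'$ occur. Replace each polynomial $p$ by the pair $p\pm\varepsilon$, where $\varepsilon>0$ is below every nonzero value of $|p|$ at these points. The new polynomials do not vanish at these points, and their signs determine that of $p$. We can therefore add small independent continuous noises to $U$ and $U'$ without changing $E_B$. Include the noises in $\mathsf L$ and $\mathsf R$, respectively, which preserves (7). Now $U$ and $U'$ have densities, and each set is defined by at most $6W$ nonzero polynomials.

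*Step 3: partitioning.* Choose an integer $r$ with $W^{11d}\le2^r\le W^{12d}$. Apply (F1) to the law of $U$ in $dr$ rounds, where round $i=0,\dots,dr-1$ bisects the $2^i$ sets produced so far. In that round, use the monomials with every exponent below $2^{\lfloor i/d\rfloor+1}$. There are more than $2^i$ of them.

The product $f$ of the bisecting polynomials has degree at most
$$\sum_{k=1}^rd^22^k\le D:=2d^22^r,$$
and $2D\le W^52^r$. Call the components of $\{f\neq0\}$ *cells*. Each has probability at most $2^{-dr}$, and by (F2) there are at most $100W^{17d^2}$ of them.

A cell that meets both $G(\mathsf R)$ and its complement must meet the zero set of a defining polynomial. For each fixed $\mathsf R$, the total mass of such cells under the law of $U$ is at most
$$6W\cdot300m\,(W^52^r)^{d-1}2^{-dr}\le W^{5d-1}2^{-r}\le W^{-6d-1}.$$
Construct cells for $U'$ in the same way.

Let $E^+$ be the event that the cell of $U$ meets $G(\mathsf R)$ and the cell of $U'$ meets $G'(\mathsf L)$. Almost surely $E_B\subset E^+$, and the last estimate gives $\mathrm P^\otimes(E^+\setminus E_B)\le2W^{-6d-1}$. When split according to the two cells, $E^+$ is a disjoint union of at most $10^4W^{34d^2}$ events of the form in (7). Consequently
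$$\mathrm P(E_B)\le\mathrm P^\otimes(E_B)+2W^{-6d-1}+10^4W^{-6d^2}.$$
Since $W\ge50$, this gives (8). ∎

### Proof of Theorem III.1

For $\tau=1$, apply Lemma III.3 with $L=1$ and $K=n$. Jensen's inequality gives $\mathrm Eh_1(\theta^*)\le m/n$. Under the first inequality in (4), the tail bound gives $\mathrm P(h_1(\theta^*)\ge\delta/n_2)<\beta$. Since $h_{n_2}\le n_2h_1$, the last assertion of the theorem follows from (6).

For general $\tau$, take $W$ and an integer $g$ as in Lemma III.4. Take an integer $p>mg$ and put $L=p-g$. For $s\in\{0,\dots,p-1\}$, let
$$I_s=\{1\le t\le n:\ (t+s)\bmod p\ge g\}.$$
This set contains $K\ge n/p-2$ complete intervals of length $L$. Each time $t$ is omitted for exactly $g$ values of $s$. By (B), $\theta_{I_s}=\theta^*$ for at least $p-mg$ values of $s$.

Let $\tilde\theta=\tilde\theta_{I_s}$ with $s$ uniformly random. For every set $S$ allowed in Lemma III.4, we obtain
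$$\Big(1-\frac{mg}p\Big)\mathrm P(\theta^*\in S)\le\mathrm P(\tilde\theta\in S)+\frac1W. \tag{9}$$
Lemma III.3 applies to $\tilde\theta$ conditionally on $s$ whenever $K>m$.

*Statement 1.* Choose
$$W=n^2,\qquad g=\lceil80m^4\tau\ln n\rceil,\qquad p=\lceil8mg/\kappa\rceil .$$
By (3), $n>\max\{m,n_2,10^5\kappa^{-2}\}$ and
$$(m+2)p\le2187\,m^6\tau(\ln n)/\kappa\le\kappa n/8 .$$
Hence $L(K-m)\ge(1-g/p)(n-(m+2)p)\ge(1-\kappa/8)^2n$.

Apply (9) to the set of points violated by some column of $\mathrm P_2$, and average over those columns. Lemmas III.2 and III.3 yield
$$(1-\kappa/8)\,\mathrm Eh_{n_2}(\theta^*)\le\frac{m\nu}{(1-\kappa/8)^2n}+\frac1{n^2}.$$
Since $(1-\kappa/8)^{-3}\le1+\kappa/2$ and $n\ge4/\kappa$, we get $\mathrm Eh_{n_2}(\theta^*)\le(1+\kappa)m\nu/n\le\delta$. Now use (6).

*Statement 2.* By decreasing $\delta$, we may assume $\delta=2\Lambda\nu/n$. Choose
$$W=(n/\beta)^3,\qquad g=\lceil120m^4\tau\ln(n/\beta)\rceil,\qquad p=20mg .$$
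Then (4) gives $n\ge C_0$ and $n\ge50\Lambda p$. In particular $K>m$ and $LK\ge0.95\cdot0.98\,n=0.931n$.

Put $u=1.8\Lambda L/n$, so that $u\le0.036$. By Lemma III.2, $h_{n_2}(\tilde\theta)>0.9\delta$ implies $h_L(\tilde\theta)\ge u/1.036$. Since $(1-1/e)\cdot1.8\cdot0.931/1.036>1$, Lemma III.3 gives
$$\mathrm P\big(h_{n_2}(\tilde\theta)>0.9\delta\big)\le e^{m-\Lambda}=\beta/e .$$

To transfer this to $\theta^*$, draw $J=\lceil1000/(\beta\delta^2)\rceil$ auxiliary independent stationary trajectories of length $n_2$. Let $\hat h(\theta)$ be the fraction of them that violate $\theta$. For each $\theta$, Chebyshev's inequality gives
$$\mathrm P\big(|\hat h(\theta)-h_{n_2}(\theta)|\ge\delta/20\big)\le\beta/10 .$$
The auxiliary trajectories contain $Jn_2\le1001n^2/\beta\le W$ columns. So, conditionally on them, (9) applies to $S=\{\hat h>0.95\delta\}$. Using $1/W\le\beta/10$, we conclude that
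$$\mathrm P\big(h_{n_2}(\theta^*)>\delta\big)\le\frac\beta{10}+\frac{20}{19}\Big(\frac\beta e+\frac\beta{10}+\frac\beta{10}\Big)<\beta .$$
Again (6) finishes the argument.

*Statement 3.* We use [16, Theorem 2.6], after taking complements. For a finite $U\subset\mathbb R^k$ and $\eta\in(0,1/2]$, it provides a family of $(k/\eta)^{O(k)}$ subsets of $U$ such that every halfspace $H$ contains a member $F$ with $|(H\cap U)\setminus F|\le\eta|U|$.

Let $\zeta$ be the law of $\Gamma_1'Az^*\in\mathbb R^m$, which has finite support. Approximate its weights by rationals, and represent multiplicities by distinct values of one extra coordinate. The cited theorem then gives a family $\mathcal F$ of at most $(2m/\delta)^{Cm}$ sets, with $C$ absolute, that has two properties. Each $F\in\mathcal F$ has $\zeta(F)\ge\delta/2$. Every halfspace of $\zeta$-measure above $\delta$ contains some $F\in\mathcal F$.

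Fix $F\in\mathcal F$. Call a window of $n_2$ consecutive columns *good* if the convex hull of its vectors $a_j$ meets $F$. The vector $\Gamma_1'Az^*$ lies in the convex hull of $\mathrm P_2$'s window. Hence a stationary window is good with probability at least $\delta/2$.

In $\mathrm P_1$'s trajectory, take $J\ge n/(4\nu)$ windows with $\lceil\tau\rceil$ transitions from the end of each to the start of the next. They form a stationary Markov chain whose transition operator $\hat Q$ has norm at most $1/2$ on mean-zero functions. Thus $\hat Q=(\mathsf M+\mathsf E)/2$, where $\mathsf M$ takes the mean and $\|\mathsf E\|\le1$. Let $\mathsf D$ be multiplication by the indicator of the windows that are not good. Then $\|\mathsf D\hat Q\mathsf D\|\le1-\delta/4$, and
$$\mathrm P(\text{no window is good})=\big\langle\mathsf D1,(\mathsf D\hat Q\mathsf D)^{J-1}\mathsf D1\big\rangle\le e^{-\delta n/(16\nu)} .$$

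By (5) and a union bound, with probability higher than $1-\beta$ every $F\in\mathcal F$ meets the convex hull of the columns of $A_1$. For any security policy $y$ of $A_1$, the halfspace $\{a:y'a>\bar V(A_1)\}$ misses that hull. It therefore contains no member of $\mathcal F$. So its $\zeta$-measure, which is the failure probability of $y$, is at most $\delta$.

For the remaining claim, apply this result with $\delta/2$ in place of both $\delta$ and $\beta$, and enlarge $C_1$. ∎

## IV. TIGHTNESS OF THE GUARANTEES

In this section $\nu=n_2+\tau-1$. Let $n^\star$ be the smallest $n_1$ for which the SSP algorithm with the lexicographic rule is $0$-secure for $\mathrm P_1$ with confidence $1-\delta$ in every game and under every sampling scheme that satisfies Assumption II.1 with the given $m_1,n_2,\tau$.

**Theorem IV.1 (Matching lower bounds)**

1) For fixed $m_1$, $n_2$ and $\tau$, we have $n^\star=(1+o(1))\,m_1\nu/\delta$ as $\delta\to0$.

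2) For each $m_1\ge9$ there is $\delta_0>0$ such that, for all $n_2\ge1$, $\tau\ge1$ and $\delta\le\delta_0$,
$$n^\star\asymp\min\Big\{\frac\nu\delta+\tau\ln\tau,\ \ \frac\nu\delta\ln\frac1\delta\Big\}.$$
The implied constants depend only on $m_1$.

Thus, for $m_1\ge9$, the minimum length in (3) cannot be omitted, and its order $\tau\ln\tau$ is correct. The examples below use fixed rows, as Assumption II.1 permits. They do not rely on how $\mathrm P_1$ breaks ties.

*Proof of Theorem IV.1.* The upper bounds follow from statements 1 and 3 of Theorem III.1. For the lower bounds, write $m=m_1$ and suppose that $n_1=n$ gives the required security.

*Statement 1.* The rows are $0,1,\dots,m$. A column is a pair $(i,s)$ of a type $i\in\{1,\dots,m\}$ and a level $s\in\{1,\dots,R\}$. It has entry $s$ in rows $0$ and $i$, and zero elsewhere. Player $\mathrm P_1$ takes rows $1,\dots,m$, and $\mathrm P_2$ takes row $0$. The chain draws a fresh uniform column with probability $1/\tau$ and otherwise stays put, so (2) holds. We let $R\to\infty$, so that ties between the levels of different draws can be ignored.

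Player $\mathrm P_2$ plays her column $(i,s)$ of highest level, and its type is uniform. Let $\mathcal R$ be the event that $s$ exceeds every level of type $i$ seen by $\mathrm P_1$.

If $\mathrm P_1$ has seen every type, with highest levels $s_1,\dots,s_m$, her policy gives row $j$ the weight $\bar V(A_1)/s_j$. Failure then coincides with $\mathcal R$. Otherwise her value is $0$, and she fails with conditional probability at least $1/m$. The second case has probability at most $me^{-n/(m\tau)}$. Hence
$$\delta\ge\mathrm P(\mathcal R)/m,\qquad\delta\ge\mathrm P(\mathcal R)-me^{-n/(m\tau)}. \tag{10}$$

Let $k$ count $\mathrm P_2$'s draws, and let $b$ count $\mathrm P_1$'s draws of type $i$. These are independent, with $\operatorname{Var}k\le\mathrm Ek=\nu/\tau$ and $\mathrm Eb=(n+\tau-1)/(m\tau)$. By the Jensen and Cauchy–Schwarz inequalities,
$$\mathrm P(\mathcal R)=\mathrm E\frac k{k+b}\ge\frac{(\mathrm Ek)^2}{\mathrm E[k(k+\mathrm Eb)]}\ge\frac{\mathrm Ek}{\mathrm Ek+1+\mathrm Eb}\ge\frac{m\nu}{n+3m\nu}.$$
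The first inequality in (10) now gives
$$n\ge\nu(1/\delta-3m). \tag{11}$$
So the exponential term in (10) is $o(\delta)$, and the second inequality gives $n\ge(1-o(1))m\nu/\delta$.

*Statement 2.* For $\delta\le1/(6m)$, (11) gives $n\ge\nu/(2\delta)$. It remains to rule out
$$\frac\nu{2\delta}\le n\le c\min\Big\{\tau\ln\tau,\ \frac\nu\delta\ln\frac1\delta\Big\} \tag{12}$$
for a small absolute constant $c>0$. Under (12) we have $\tau\le n$, $n_2\le n$, $\ln\tau\ge1/c$ and $1/\delta\le\ln\tau$. In particular $\tau$ is large, and $o(1)$ below refers to $\tau\to\infty$.

We build a game in which the solution of the subgame identifies the path that $\mathrm P_1$ has walked, and is vulnerable to a column that she missed.

*The chain.* Take the graphs of [19] with parameters $5$ and a prime congruent to $1$ modulo $20$. By the prime number theorem for progressions, one of them has vertex set $\{1,\dots,H\}$ with $\tau^{1/20}\le H\le2\tau^{1/20}$. It is $6$-regular and has girth at least $0.4\ln H$. The nontrivial eigenvalues of its normalized adjacency matrix have modulus below $3/4$.

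Orient the edges along an Euler tour, and let $E$ be the walk along a uniform outgoing edge. The matrix $E$ is doubly stochastic, and $(E+E')/2$ is the normalized adjacency matrix.

A column is a pair $(\omega,i)$ of a vertex and an index $i\in\{1,\dots,2J\}$, where $J=O(H^6)$ is specified below. At each step the index is redrawn uniformly, and the vertex makes an $E$-move with probability $\gamma=8/\tau$. For mean-zero $f$,
$$\|(1-\gamma)f+\gamma Ef\|^2\le\big(1-\tfrac12\gamma(1-\gamma)\big)\|f\|^2\le(1-1/\tau)^2\|f\|^2 .$$
So (2) holds with $\mu$ uniform.

Put $T=\lceil80n/\tau\rceil$. For small $c$, this is less than half the girth. By Markov's inequality, each player makes fewer than $T$ moves with probability at least $0.9$. The walk never backtracks, so her vertices then form the unique shortest path between its ends.

*The inequalities.* Put $R=H^2$, $q=\lfloor1/(50\delta)\rfloor\le R$ and $\rho=\tau/\nu\le1$. Independently at each vertex, assign with probability $\rho$ a uniform color from $\{1,\dots,q\}$, and otherwise assign no color.

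Write $[\sigma]\in\{1,\dots,H\}$ for the residue of $\sigma$ modulo $H$. Define functions with values in $\{0,\dots,R\}$ by
$$f_1(\omega)=\omega,\qquad f_k(\sigma_1,\dots,\sigma_{k-1};\omega)=H\operatorname{dist}([\sigma_{k-1}],\omega)+\omega\quad(k=2,3).$$
Let $f_4(\sigma_1,\sigma_2,\sigma_3;\omega)$ be the least color absent from a fixed shortest path between $[\sigma_2]$ and $[\sigma_3]$, or $0$ if no color is absent.

Define successively $s_k=\max_\omega f_k(s_1,\dots,s_{k-1};\omega)$, with the maximum over $\mathrm P_1$'s vertices. If she makes fewer than $T$ moves, then $[s_2]$ and $[s_3]$ are the ends of her path. So $s_4$ is a color that she has not seen, whenever one exists.

Let $(x_1,w_1,\dots,x_4,w_4)$ be $8R^2$ times the first eight coordinates of $y\in\mathcal S_m$. The first $J$ indices at vertex $\omega$ carry the inequality $0\le0$ and the inequalities
$$w_k\ge2\sigma x_k-\sigma^2,\qquad x_k\ge f_k(\sigma_1,\dots,\sigma_{k-1};\omega)-R\sum_{j<k}\big(w_j-2\sigma_jx_j+\sigma_j^2\big) \tag{13}$$
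for all $k\le4$ and $\sigma,\sigma_j\in\{0,\dots,R\}$. This fixes $J=O(R^3)=O(\tau^{0.3})$.

The other $J$ indices are *test indices*. At an uncolored vertex they carry $0\le0$. At a vertex of color $\chi$ they carry
$$1-(w_4-2\chi x_4+\chi^2)\le0. \tag{14}$$

Call $\mathrm P_1$'s sample *complete* if she makes fewer than $T$ moves and sees every index at every visited vertex. For a complete sample, the lexicographically smallest $y$ satisfying the sampled inequalities has
$$x_k=s_k,\qquad w_k=s_k^2\qquad(k=1,\dots,4). \tag{15}$$
Indeed, this point lies in $\mathcal S_m$ because $m\ge9$. At this point the sum in (13) equals $\sum_{j<k}(s_j-\sigma_j)^2$, which is at least $1$ unless every $\sigma_j=s_j$. So (13) holds. Inequality (14) holds because $s_4$ is not a color on the path. Conversely, once the earlier coordinates have the values (15), the inequalities (13) force $x_k\ge s_k$, and then $w_k\ge s_k^2$ when $x_k=s_k$.

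*The game.* On $\mathrm P_1$'s $m$ rows, a column carrying the inequality $\ell(y)\le0$ has payoff
$$\sum_{i<m}\xi^iy(i)+\Omega\,\ell(y).$$
An affine function on $\mathcal S_m$ is linear, so this defines a column.

Take $\xi$ small and then $\Omega$ large. By Hoffman's bound [20], the distance to the solution set of a feasible linear system is at most a constant times the largest violation. There are finitely many systems, and a complete sample includes $0\le0$. Hence, for every complete sample, the security policy is unique and satisfies (15). A test column of color $s_4$ exceeds its value by $\Omega$.

Player $\mathrm P_2$ uses one additional row with distinct entries. It ranks the test columns of colored vertices above all others, in an order that does not depend on the colors.

*The probability of failure.* The trajectories are independent of the coloring. We consider three events that depend only on them.

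First, $\mathrm P_1$'s sample is complete with probability at least $0.8$. The probability that one of her stays at a vertex is shorter than $\sqrt\tau$ is $O(n\gamma^2\sqrt\tau+\gamma\sqrt\tau)=o(1)$. The probability that a longer stay misses an index is at most $2Jn\,e^{-\sqrt\tau/(2J)}=o(1)$.

Second, with probability at least $0.15$, $\mathrm P_2$ sees test indices at $0.8/\rho$ or more distinct vertices. Her first index is a test index with probability $1/2$. The number of later steps that both move and draw a test index is binomial with mean $4(n_2-1)/\tau$. It reaches the integer part of its mean with probability at least $1/2$. So with probability at least $1/4$ the total count is at least
$$\max\{1,\,4(n_2-1)/\tau\}\ge0.8/\rho .$$
The corresponding vertices are distinct except with probability at most $0.1$.

Third, the two paths share no vertex, except with probability at most $(1+\gamma n)^2/H=o(1)$.

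The first two events are independent, so all three hold with probability at least $0.1$. Condition on such trajectories. With probability at least $1-e^{-0.8}>1/2$, $\mathrm P_2$ plays a test column of a colored vertex. Its color is uniform, and the coloring of her path is independent of that of $\mathrm P_1$'s path.

By (12), for small $c$ and $\delta$, the number of colors absent from $\mathrm P_1$'s path has mean at least
$$q(1-\rho/q)^T\ge qe^{-2\rho T/q}\ge q\sqrt\delta\ge2 .$$
The absences of distinct colors are negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, $s_4\ge1$ with probability at least $1/2$.

The failure probability, averaged over colorings, is therefore at least $0.1\cdot\frac12\cdot\frac12\cdot\frac1q>\delta$. Some fixed coloring attains at least this average, which rules out (12). ∎

## V. CONCLUSIONS AND FUTURE DIRECTIONS

The game-independent guarantees of the SSP algorithm survive when both players draw their columns along stationary trajectories of a common chain with a spectral gap. With lexicographic tie-breaking and at high confidence, the worst-case cost of dependence equals, to first order, that of giving the opponent $\tau-1$ more columns.

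We have not optimized $C_0$ or the powers of $m_1$ in the minimum lengths, and the optimal joint dependence on $m_1$ and the other parameters remains open. So does the joint order in $n_2$, $\tau$ and $\delta$ for fewer than nine rows. It would also be useful to treat walks whose transitions adapt to the payoffs already observed.

## REFERENCES

[1] S. D. Bopardikar, A. Borri, J. P. Hespanha, M. Prandini and M. D. Di Benedetto, "Randomized sampling for large zero-sum games," *IEEE Conf. on Decision and Control*, 2010.

[2] S. D. Bopardikar, A. Borri, J. P. Hespanha, M. Prandini and M. D. Di Benedetto, "Randomized sampling for large zero-sum games," *Automatica*, vol. 49, pp. 1184–1194, 2013.

[3] S. D. Bopardikar and J. P. Hespanha, "Randomized solutions to partial information dynamic zero-sum games," *American Control Conf.*, 2011.

[4] G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Math. Programming*, vol. 102, 2005.

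[5] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

[6] G. C. Calafiore, "Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification," arXiv:2609.01355, 2026.

[7] B. Yu, "Rates of convergence for empirical processes of stationary mixing sequences," *Ann. Probab.*, vol. 22, 1994.

[8] F. Lauer, "Uniform risk bounds for learning with dependent data sequences," arXiv:2303.11650, 2023.

[9] B. Gärtner and E. Welzl, "A simple sampling lemma: analysis and applications in geometric optimization," *Discrete Comput. Geom.*, vol. 25, 2001.

[10] O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," *Conf. on Learning Theory*, 2020.

[11] T. Alamo, R. Tempo, A. Luque and D. R. Ramirez, "Randomized methods for design of uncertain systems: sample complexity and sequential algorithms," *Automatica*, vol. 52, 2015.

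[12] M. Ajtai, J. Komlós and E. Szemerédi, "Deterministic simulation in LOGSPACE," *ACM Symp. on Theory of Computing*, 1987.

[13] D. J. Aldous and M. Brown, "Inequalities for rare events in time-reversible Markov chains I," in *Stochastic Inequalities*, IMS, 1992.

[14] L. Guth and N. H. Katz, "On the Erdős distinct distances problem in the plane," *Ann. of Math.*, vol. 181, 2015.

[15] J. Tidor and H.-H. H. Yu, "Multilevel polynomial partitioning and semialgebraic hypergraphs: regularity, Turán, and Zarankiewicz results," preprint, 2024.

[16] M. Braverman, G. Kol, S. Moran and R. R. Saxena, "Convex set disjointness, distributed learning of halfspaces, and LP feasibility," arXiv:1909.03547, 2019.

[17] A. H. Stone and J. W. Tukey, "Generalized 'sandwich' theorems," *Duke Math. J.*, vol. 9, 1942.

[18] S. Barone and S. Basu, "Refined bounds on the number of connected components of sign conditions on a variety," *Discrete Comput. Geom.*, vol. 47, 2012; arXiv:1104.0636.

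[19] A. Lubotzky, R. Phillips and P. Sarnak, "Ramanujan graphs," *Combinatorica*, vol. 8, 1988.

[20] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
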